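# All for One: When, and at What Price, Does JEPA Pack Its Causal States into a Single Coordinate?

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Huang and Shi (2026) show that an action-conditioned joint-embedding predictive architecture (JEPA) recovers latent causal states component-wise when it attains the lower bound of their likelihood–entropy objective. We determine how far this guarantee extends beyond exact attainment. The bound can be approached by smooth invertible encoders that *pack* the entire state into one coordinate and leave noise in the others. In the action-modulated Gaussian model, with entropy weight above one, packing is forced. If the $d$ state variables form $b<d$ independent blocks, the objective has no minimizer, every minimizing sequence stores each block in a single coordinate, and the mean correlation coefficient falls to at most $b/d$.

We then find the exact price of packing. Among $L$-Lipschitz encoders, the least excess loss is of order $1/L$. When $L$ bounds the $L^q$ norm of the Jacobian, it is of order $L^{-\min\{2,\,q/(q-1)\}}$. The bounds match up to constants, and the exponent does not depend on $d$. For independent states, the same rate is the sharp threshold below which a small loss guarantees each variable its own coordinate.

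## 1 Introduction

A JEPA learns a world model by predicting its next representation from its current representation and an action (LeCun, 2022). For Gaussian worlds, it can recover the state up to a rotation, and this recovery degrades gradually as the loss leaves its optimum (Klindt et al., 2026). Causal modeling asks for more, namely one variable per coordinate. Liu, Huang and Shi (2026) obtain this from a factorized transition likelihood, an entropy bonus of weight $\lambda>1$, and sufficiently varied actions.

Their proof applies to encoders that attain an information-theoretic lower bound exactly. Training can at best approach that bound. The distinction matters most for causal states: variables that influence one another are usually dependent, whereas the entropy bonus rewards independent coordinates. This raises the following question.

> What do nearly optimal encoders learn, and how small must the excess loss be for each causal variable to receive its own coordinate?

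Our contributions are as follows.

- In Sec. 2, we show for general transition mechanisms that the lower bound is the infimum of the objective. It is approached by diffeomorphisms that store the whole state in one coordinate, however rich the actions are.
- In Sec. 3, we prove a converse for Gaussian mechanisms. Every nearly optimal encoder stores each block of dependent variables in one coordinate. In particular, a minimizer exists only when the state variables are mutually independent.
- In Sec. 4, we prove our main result, matching upper and lower bounds on the encoder sensitivity that packing requires. They give the optimal loss for dependent states and the identifiability threshold for independent states.
- In Sec. 5, we apply the results to a linear causal chain.

## 2 The Latent Variable Model and the Infimum of the Objective

### 2.1 Setup: Causal States and Their Blocks

We use the model of Liu et al. (2026) for one transition. Write $s\in\mathbb R^d$, $d\ge2$, for the state, $s^-$ for the previous state, $a$ for the action vector, and $c=(s^-,a)$ for the context. We assume
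$$p(s\mid c)=\prod_{i=1}^d p(s_i\mid c),\qquad I(s;c)<\infty. \tag{1}$$
The observation is $x=g(s)$ with $g$ smooth and smoothly invertible, so we identify an encoder $h$ with $r=h\circ g$. An *encoder* is any Borel map $r:\mathbb R^d\to(0,1)^d$ for which $z=r(s)$ has a density and finite differential entropy. We put $z^-=r(s^-)$.

Consider the partitions of $[d]=\{1,\dots,d\}$ into groups that are mutually independent under the marginal law of $s$. They are closed under common refinement, so there is a finest one. We call its members *blocks* and denote their number by $b$. Thus $b=d$ exactly when $s_1,\dots,s_d$ are independent.

A *layout* is a map $\pi:[d]\to[d]$, read as saying that $s_i$ is stored in $z_{\pi(i)}$. Component-wise recovery requires a permutation. A layout is *block-constant* if it is constant on each block.

### 2.2 The Excess Loss

The objective of Liu et al. (2026) is
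$$\mathcal L_\lambda=-\mathbb E\log p_\phi(z\mid z^-,a)-\lambda H(z),\qquad \lambda\ge1 .$$
Their identifiability proof uses a factorized predictor, $p_\phi=\prod_jp_{\phi,j}(z_j\mid z^-,a)$, and we allow all such predictors. Their lower bound is $-I(s;c)$. After optimizing the predictor, the excess over this bound is
$$\Delta(r)=\sum_jH(z_j\mid z^-,a)-\lambda H(z)+I(s;c).$$
Let $Q$ be the law of $z$, let $Q_c$ be its law given $c$, and let $\Pi_c$ be the product of the marginals of $Q_c$. Let $U$ be the uniform law on the cube.

**Lemma 2.1.** *Every encoder satisfies*
$$\Delta(r)\ \ge\ \mathbb E\,\mathrm{KL}(Q_c\|\Pi_c)+I(s;c\mid z)+(\lambda-1)\,\mathrm{KL}(Q\|U), \tag{2}$$
$$\Delta(r)\ \le\ I(s;c)-\sum_jI(z_j;z^-,a)+\lambda\,\mathrm{KL}(Q\|U). \tag{3}$$

*Proof.* We have $\mathrm{KL}(Q\|U)=-H(z)$. Since $(z^-,a)$ is a function of $c$,
$$\sum_jH(z_j\mid z^-,a)\ge\sum_jH(z_j\mid c)=\mathbb E\,\mathrm{KL}(Q_c\|\Pi_c)+H(z)-I(z;c).$$
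Together with $I(s;c)-I(z;c)=I(s;c\mid z)$, this gives (2). For (3), use $H(z_j\mid z^-,a)=H(z_j)-I(z_j;z^-,a)$ and $H(z_j)\le0$. ∎

The *Darmois map* $\Phi$ of $s$ has as its $i$-th component the conditional distribution function of $s_i$ given $s_1,\dots,s_{i-1}$. It sends $s$ to a uniform vector.

**Theorem 2.2 (Packing is possible).** *Assume (1), and suppose that $\Phi:\mathbb R^d\to(0,1)^d$ is a smooth diffeomorphism. For every block-constant layout $\pi$, there are smooth diffeomorphisms $r^n:\mathbb R^d\to(0,1)^d$ and Borel functions $\psi_i^n$ such that:*

1. *$z^n=r^n(s)$ is exactly uniform;*
2. *$\Delta(r^n)\to0$ for every $\lambda\ge1$;*
3. *$\psi_i^n(z^n_{\pi(i)})\to s_i$ in probability for every $i$.*

*Proof.* See Appendix C. ∎

**Consequence for Latent-State Recovery.** The infimum of $\Delta$ is zero, and the layout $\pi\equiv1$ is always available. A small loss alone therefore cannot certify component-wise recovery. Adding actions, changing $\lambda$, requiring invertibility, or enforcing uniformity exactly does not change this.

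## 3 Analysis of Nearly Optimal Encoders: Answering When

For a converse, we turn to the action-modulated Gaussian model of Liu et al. (2026, Sec. 4).

**Assumption 3.1.** The transition is $s_i=f_i(s^-,a)+\sigma_i(a)e_i$, where $e\sim\mathcal N(0,I)$ is independent of $c$. For some $B\ge1$ and all $a$, we have $1/B\le\sigma_i(a)\le B$ and $|f(0,a)|\le B$, and $f(\cdot,a)$ is $B$-Lipschitz. The density of $s^-$ is at most $Be^{-|s^-|^2/B}$.

This allows nonlinear, unbounded means and any causal graph. It implies the hypotheses of Theorem 2.2 (Appendix E, Step I). The transition density is proportional to $e^{\theta(c)\cdot\tau(s)}$, where
$$\tau(s)=(s_1,\dots,s_d,s_1^2,\dots,s_d^2),\qquad \theta(c)=\big((f_i/\sigma_i^2)_i,\ (-1/(2\sigma_i^2))_i\big).$$

**Assumption 3.2.** The law of $\theta(c)$ is not concentrated on an affine hyperplane of $\mathbb R^{2d}$.

In this model, the variability condition of Liu et al. says that $2d+1$ actions give affinely independent values of $\theta(s^-,a)$. If $f$ and $\sigma$ are continuous, Assumption 3.2 follows as soon as one such family of contexts lies in the support of the data.

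Fix a window $W=[-R,R]^d$. Throughout, $C$ and $\kappa$ denote large and small positive constants that may change from line to line. They may depend on the data distribution, $\lambda$ and $R$, but never on the encoder.

**Theorem 3.3 (Packing is forced).** *Let Assumptions 3.1 and 3.2 hold, and let $\lambda>1$. For every $R$ there is $C$ such that every encoder admits a block-constant layout $\pi$ and Borel functions $\psi_i$ with*
$$\mathbb E\Big[\mathbf 1_{s\in W}\sum_i\big|s_i-\psi_i(z_{\pi(i)})\big|^2\Big]\le C\,\Delta(r). \tag{4}$$

*Proof.* See Appendix D. ∎

Liu et al. measure recovery by the mean correlation coefficient (MCC), the mean absolute Spearman correlation under the best matching of coordinates to variables. Component-wise recovery has MCC equal to $1$.

**Corollary 3.4.** *Under the hypotheses of Theorem 3.3:*

1. *The objective has a global minimizer if and only if $b=d$.*
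2. *Every minimizing sequence satisfies $\limsup\mathrm{MCC}\le b/d$.*
3. *Every component-wise invertible encoder has $\Delta\ge(\lambda-1)\mathrm{TC}(s)$, where $\mathrm{TC}(s)=\mathrm{KL}\big(p(s)\,\|\,\prod_ip(s_i)\big)$.*

*Proof.* See Appendix D. ∎

**Implication: Answering When.** The objective rewards packing whenever the state variables are dependent. This does not contradict the theorem of Liu et al., because in that case no encoder attains the bound. The failure also differs from a loss of information and from a rotation of the factors. A packed encoder can be invertible, and each variable can be read from a single coordinate, but that coordinate is shared by its whole block.

## 4 From Packing to Encoder Sensitivity: Answering at What Price

A packed coordinate must vary rapidly somewhere. For a locally Lipschitz encoder with Jacobian $J_r$, define
$$S_q(r)=\big(\mathbb E\|J_r(s)\|^q\big)^{1/q},\qquad \gamma(q)=\min\Big\{2,\frac q{q-1}\Big\},\qquad 1\le q\le\infty .$$
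Thus $S_\infty$ is the Lipschitz constant, and $\gamma(\infty)=1$. The usual squared-Jacobian penalty is $S_2^2$, and $\gamma(q)=2$ for $1\le q\le2$.

**Theorem 4.1 (The price of packing).** *Let Assumptions 3.1 and 3.2 hold, let $\lambda>1$, and choose $R$ with $\Pr(s\notin W)\le0.01$. There are $C,\kappa>0$ with the following properties.*

*(a) For every $0<\varepsilon\le1/4$, there are a smooth encoder $r$ and a Borel map $\psi$ such that*
$$\Delta(r)\le C\varepsilon,\qquad \mathbb E|s-\psi(z_1)|^2\le C\varepsilon,\qquad S_q(r)\le C\varepsilon^{-1/\gamma(q)}\ \text{ for all }q .$$

*(b) Let $L\ge1$. If a locally Lipschitz encoder has $S_q(r)\le L$ and $\Delta(r)\le\kappa L^{-\gamma(q)}$, then the layout in (4) is a permutation.*

*Proof.* See Appendix E for (a) and Appendix F for (b). ∎

**Corollary 4.2 (Optimal loss for dependent states).** *If also $b<d$, then for all $q\in[1,\infty]$ and all sufficiently large $L$,*
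$$\kappa\,L^{-\gamma(q)}\ \le\ \inf_{S_q(r)\le L}\Delta(r)\ \le\ C\,L^{-\gamma(q)} .$$

*Proof.* The upper bound is (a). When $b<d$, no block-constant layout is a permutation, so (b) gives the lower bound. ∎

The exponent reflects two costs. The shared coordinate must change steeply on a set of probability $O(\varepsilon)$, which costs $\varepsilon^{-(1-1/q)}$. The unused coordinates must oscillate at scale $\sqrt\varepsilon$ to supply entropy, which costs $\varepsilon^{-1/2}$. The dominant cost changes at $q=2$.

**Implication: Answering at What Price.** For dependent states, every component-wise encoder is beaten once $L^{\gamma(q)}$ exceeds a constant multiple of $1/((\lambda-1)\mathrm{TC}(s))$ and $L$ is large enough for (a) to apply. For independent states, the guarantee does extend to nearly optimal encoders. An excess below $\kappa L^{-\gamma(q)}$ gives each variable its own coordinate, with squared error $O(\Delta)$ on $W$. This tolerance can be enlarged by at most a constant factor, since at excess $CL^{-\gamma(q)}$ one coordinate can already hold the entire state.

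## 5 A Worked Example

Let $s^-\sim\mathcal N(0,I)$, let $a$ be independent of $s^-$ and uniform on $[1,2]^{2d}$, and put $s_0^-=0$. Consider the chain
$$s_i=\tfrac12s_i^-+\tfrac14s_{i-1}^-+a_i+a_{d+i}\,e_i,\qquad x=s .$$
The observation map is the identity, and the action controls each mean and each variance separately. Both identifiability assumptions of Liu et al. hold, as do ours.

Since $\mathrm{Cov}(s_i,s_{i+1})=1/8$, there is one block. For every $\lambda>1$, the best excess among $L$-Lipschitz encoders is therefore $\Theta(1/L)$, and every minimizing sequence has $\limsup\mathrm{MCC}\le1/d$. The raw observations have MCC equal to $1$, so minimizing the objective destroys a representation that was correct at the input.

## 6 Conclusion

Near its infimum, the likelihood–entropy objective assigns coordinates to independent blocks of the state. For Gaussian mechanisms and $\lambda>1$, its component-wise guarantee cannot be extended to dependent states. For independent states, it extends to excess losses of order $L^{-\gamma(q)}$ and no further.

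## References

- D. Anosov and A. Katok. New examples in smooth ergodic theory. Ergodic diffeomorphisms. *Trans. Moscow Math. Soc.*, 1970.
- B. Bailey and M. Telgarsky. Size-noise tradeoffs in generative networks. *NeurIPS*, 2018.
- Y. Brenier and W. Gangbo. $L^p$ approximation of maps by diffeomorphisms. *Calc. Var. PDE*, 2003.
- S. Buchholz and B. Schölkopf. Robustness of nonlinear representation learning. arXiv:2503.15355, 2025.
- T. Chen. Why JEPA and LeJEPA can fail at every global optimum. arXiv:2612.26987, 2026.
- W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 1948.
- A. Hyvärinen and P. Pajunen. Nonlinear independent component analysis: existence and uniqueness results. *Neural Networks*, 1999.
- A. Hyvärinen, H. Sasaki and R. Turner. Nonlinear ICA using auxiliary variables and generalized contrastive learning. *AISTATS*, 2019.
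- I. Khemakhem, D. Kingma, R. Monti and A. Hyvärinen. Variational autoencoders and nonlinear ICA: a unifying framework. *AISTATS*, 2020.
- D. Klindt, Y. LeCun and R. Balestriero. When does LeJEPA learn a world model? arXiv:2605.26379, 2026.
- Y. LeCun. A path towards autonomous machine intelligence. OpenReview, 2022.
- Y. Liu, Z. Huang and J. Q. Shi. I act therefore I am: when is JEPA's action-conditioning enough to learn causal mechanisms? arXiv:2609.31161, 2026.
- Q. Lyu and X. Fu. On finite-sample identifiability of contrastive learning-based nonlinear independent component analysis. *ICML*, 2022.
- W. Nelson, M. Fumero, T. Karaletsos and F. Locatello. Statistical and structural identifiability in representation learning. arXiv:2603.11970, 2026.
- E. Posner. Random coding strategies for minimum entropy. *IEEE Trans. Inform. Theory*, 1975.
- P. Sorrenson, C. Rother and U. Köthe. Disentanglement by nonlinear ICA with general incompressible-flow networks (GIN). *ICLR*, 2020.
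- L. Toso, Y. LeCun, J. Anderson and O. Bounou. Preserving unstable modes through inverse dynamics in JEPA world models. arXiv:2610.07540, 2026.
- F. Träuble et al. On disentangled representations learned from correlated data. *ICML*, 2021.
- J. von Kügelgen et al. Self-supervised learning with data augmentations provably isolates content from style. *NeurIPS*, 2021.
- C. Wang and X. Gao. Resolving rotational ambiguity in JEPA world models with anisotropic predictors. arXiv:2612.24874, 2026.
- P. Wu. Beyond ICA: identifiability by symmetry breaking. arXiv:2607.23182, 2026.
- A. Xu. Good views are not enough: global counterexamples for Gaussian-regularized JEPAs. arXiv:2611.12137, 2026.
- X. Zhang et al. On the identifiability of controlled world models. arXiv:2607.22430, 2026.

# Appendix

## A Related Work

**Identifiability of JEPA.** The model, the objective and its lower bound are due to Liu et al. (2026), and (2) adapts their loss decomposition. Klindt et al. (2026) and Zhang et al. (2026) prove recovery up to rotation. The former also prove a stability bound for all measurable encoders, and Theorem 2.2 shows that the present objective admits no component-wise analogue. Wang and Gao (2026) obtain exact and approximate component-wise recovery for independent Gaussian factors, using a diagonal linear predictor and a joint Gaussianity constraint.

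**Counterexamples for JEPA.** For other JEPA losses, optimal codes can discard useful variables (Toso et al., 2026; Chen, 2026) or retain nuisance (Xu, 2026). Chen is closest in spirit. That work hides a second discrete variable in small offsets of a scalar code, at a small increase in loss, and computes what Lipschitz decoders can recover. Here the code has the correct dimension, packing lowers the loss for dependent states, and the sharp bounds concern the encoder.

**Nonlinear ICA and Its Stability.** Variability conditions come from Hyvärinen et al. (2019) and Khemakhem et al. (2020). Träuble et al. (2021) observed that a factorized latent law conflicts with correlated factors, which is the idea behind Corollary 3.4(3). Approximate identifiability has been proved under bounds on fourth derivatives (Lyu and Fu, 2022), near-isometry (Buchholz and Schölkopf, 2025; Nelson et al., 2026), or a fixed complexity budget (Wu, 2026). We know of no earlier result that forces packing or gives matching bounds on its price.

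**Borrowed Techniques.** The Darmois map is standard (Hyvärinen and Pajunen, 1999), and von Kügelgen et al. (2021) use it to maximize entropy on a cube. Smooth volume-preserving rearrangements are classical (Anosov and Katok, 1970; Brenier and Gangbo, 2003). Bailey and Telgarsky (2018) use space-filling curves in generative networks. Appendix D makes quantitative the comparison of $s_i$ with $s_i^2$ used for exact identifiability by Sorrenson et al. (2020), through the decomposition of Hoeffding (1948).

## B Limitations

Our results concern the population objective, not optimization dynamics or the contrastive surrogate used in A-JEPA. Theorem 3.3 and the lower bounds hold for every class of factorized predictors, since restricting the class only raises the excess. The constructions, and hence Corollary 3.4(1)–(2), require flexible predictors. We do not claim that a Gaussian prediction head packs. The sharp rates are proved for Gaussian mechanisms only, and their constants may depend on $d$.

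## C Proof of Theorem 2.2

*Proof.* Let $F$ be a nonempty fibre of $\pi$, of size $k$. It is a union of blocks, so $u=\Phi(s)_F$ is a diffeomorphic image of $s_F$ and is uniform on $(0,1)^k$. If $k=1$, put $v_F=u$. Otherwise write $u=(u_1,y)$ with $y=(y_2,\dots,y_k)$.

Let $K_n$ be $1/n$ plus $(1-1/n)$ times the Fejér kernel of period $1$ and degree $n-1$. It is a positive density on the circle that concentrates at $0$. Define
$$\rho(v,y)=\prod_{j=2}^kK_n(y_j-n^{j-1}v),\qquad T(v,y)=\int_0^v\rho(x,y)\,dx .$$
For integers $|m_j|<n$, the relation $\sum_jm_jn^{j-1}=0$ forces all $m_j=0$. Hence $\rho(\cdot,y)$ has mean $1$ over its period $1/n$, and $T(l/n,y)=l/n$ for integers $l$. The triangular maps
$$A(v,y)=(T(v,y),y),\qquad A'(v,y)=\Big(v,\Big(\int_0^{y_j}K_n(x-n^{j-1}v)\,dx\Big)_{j\ge2}\Big)$$
are smooth diffeomorphisms of $(0,1)^k$, both with Jacobian determinant $\rho$. Thus $A'\circ A^{-1}$ preserves volume. Apply it to $u$, and call the first output $v_F$.

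We have $|v_F-u_1|\le1/n$. The pair $(v_F,y)$ has density $\rho$, so $y_j-n^{j-1}v_F$ modulo $1$ has density $K_n$. Since $y_j$ is uniform, the fractional part of $n^{j-1}v_F$ converges to $y_j$ in probability. Applying the inverse Darmois map gives functions $\psi_F^n$ with $\psi^n_F(v_F)\to s_F$ in probability.

Place $v_F$ in coordinate $\pi(F)$, and place the other outputs in the unused coordinates. This defines a diffeomorphism $r^n$ with uniform output. Because $r^n$ is injective, (3) gives
$$0\le\Delta(r^n)\le I(s;c)-\sum_FI(v_F;c).$$
Relative entropy is jointly lower semicontinuous under weak convergence (Posner, 1975). Therefore
$$\liminf I(v_F;c)\ge\liminf I(\psi_F^n(v_F);c)\ge I(s_F;c).$$
The vectors $s_F$ are independent both marginally and given $c$, so $\sum_FI(s_F;c)=I(s;c)$. Hence $\Delta(r^n)\to0$. ∎

## D Proofs of Theorem 3.3 and Corollary 3.4

**Proof sketch.** Step I shows that $\tau(s)$ is nearly a sum of functions of single coordinates of $z$. Step II bounds these functions on the window. Step III shows that if both $s_i$ and $s_i^2$ are nearly such sums, then one coordinate determines $s_i$. Step IV uses the entropy term to keep blocks together.

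*Proof of Theorem 3.3.* We may enlarge $R$. We may also assume that $\Delta$ is below a small constant, since otherwise $\pi\equiv1$ and $\psi_i=0$ suffice.

**Step I: Approximate additivity.** Let $K(ds\mid z)$ be a conditional law of $s$ given $z$. Let $P_c$ be the law of $(z,s)$ given $c$, and put $\tilde P_c=\Pi_c(dz)K(ds\mid z)$. The chain rule and (2) give
$$\mathbb E\,\mathrm{KL}(P_c\|\tilde P_c)=\mathbb E\,\mathrm{KL}(Q_c\|\Pi_c)+I(s;c\mid z)\le\Delta .$$

Draw independent contexts $c_0,\dots,c_{2d}$, and let $\Theta$ have rows $\theta(c_k)-\theta(c_0)$, $k\ge1$. By Assumption 3.2, each successive $\theta(c_k)$ avoids the affine span of its predecessors with positive probability. So there is an event of positive probability, not depending on $r$, on which $\Theta$, $\Theta^{-1}$ and all $f(c_k)$ are bounded by a constant. Averaging over this event, we can fix a tuple in it with
$$\sum_{k=0}^{2d}\mathrm{KL}(P_k\|\tilde P_k)\le C\Delta, \tag{5}$$
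where the subscript $k$ stands for $c_k$.

For a bounded vector $\ell$, we have $(\log dP_k/dP_0)_{k\ge1}=\Theta\tau(s)+\ell$. The marginals $Q_{k,j}$ of $z_j$ under the different $P_k$ are mutually absolutely continuous. Define
$$g_j=\Big(\log\frac{dQ_{k,j}}{dQ_{0,j}}\Big)_{k\ge1},\qquad G_j=\Theta^{-1}(g_j-\ell/d),\qquad G(z)=\sum_jG_j(z_j).$$
Then $(\log d\tilde P_k/d\tilde P_0)_{k\ge1}=\Theta G(z)+\ell$. As $k$ varies, the following measures are therefore *comparable*, that is, within constant factors of one another:

- the $P_k$ on $\{s\in W\}$;
- the $\tilde P_k$, and the $\Pi_k$, on a set where $|G|$ is at most a constant;
- the $Q_{k,j}$ on a set where $|G_j|$ is at most a constant.

Put $D=\min\{1,|\tau(s)-G(z)|\}$. We claim that
$$\int D^2\,d\big(\min_kP_k\big)+\int D^2\,d\big(\min_k\tilde P_k\big)\le C\Delta. \tag{6}$$
Take densities $p_k,\tilde p_k$ with respect to a common measure. Where they are all positive, the $k$-th entry of $\Theta(\tau-G)$ is $\log(p_k/\tilde p_k)-\log(p_0/\tilde p_0)$. Since $\min\{1,x^2\}\le C(e^{\pm x/2}-1)^2$,
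$$D^2\big(\min_kp_k+\min_k\tilde p_k\big)\le C\sum_k\big(\sqrt{p_k}-\sqrt{\tilde p_k}\big)^2 .$$
Almost everywhere else, all $p_k$ vanish or all $\tilde p_k$ vanish, and this inequality is immediate. Now (6) follows from (5) and $\int(\sqrt p-\sqrt{\tilde p})^2\le\mathrm{KL}(p\|\tilde p)$.

The inequality $p_0\le2\tilde p_0+2(\sqrt{p_0}-\sqrt{\tilde p_0})^2$ also gives
$$\int\varphi\,dP_0\le2\int\varphi\,d\tilde P_0+C\Delta\qquad\text{for }0\le\varphi\le1. \tag{7}$$

**Step II: Localization.** Under $Q_{0,j}$, the $k$-th entry $g$ of $g_j$ satisfies $\mathbb Eg^+\le\mathbb Ee^g=1$ and $-\mathbb Eg\le\mathrm{KL}(P_0\|P_k)\le C$. Hence $\mathbb E|G_j|\le C$, and some constant $M_0$ satisfies
$$Q_{0,j}(|G_j|\le M_0)\ge1-\frac1{4d}\qquad\text{for all }j .$$
Let $m_j=\min_kQ_{k,j}$. Then $\bigotimes_jm_j\le\min_k\Pi_k$, and comparability gives $m_j(|G_j|\le M_0)\ge\kappa$. Define
$$Y_j=\big\{z_j:\ \mathrm{dist}\big(G_j(z_j),\tau(\mathbb R^d)\big)>dM_0+1\big\}.$$
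If $z_j\in Y_j$ and $|G_l|\le M_0$ for all $l\ne j$, then $D=1$ for every $s$. So (6) implies $m_j(Y_j)\le C\Delta$.

Let $R_1=1+\max_W|\tau|$. Partition $Y_j$ into sets $Y_{jk}$ on which $m_j=Q_{k,j}$. By comparability of the $\Pi_k$,
$$\Pi_0(|G|\le R_1,\ z_j\in Y_j)\le C\sum_k\Pi_k(z_j\in Y_{jk})=C\,m_j(Y_j)\le C\Delta. \tag{8}$$

Suppose that $|G|\le R_1$ and $z_j\notin Y_j$ for all $j$. Each $G_j$ is then within $dM_0+1$ of some $\tau(x^j)$. Summing the last $d$ entries of all these vectors gives $\sum_j|x^j|^2\le C$. Hence $z$ lies in the product set
$$\mathcal E=\{z:\ |G_j(z_j)|\le M\text{ for all }j\}$$
for a suitable constant $M\ge M_0$. If $s\in W$ and $D<1$, then $|G|\le R_1$. It follows that
$$P_0(s\in W,\ z\notin\mathcal E)\le P_0(s\in W,\ D=1)+P_0(|G|\le R_1,\ z\notin\mathcal E)\le C\Delta. \tag{9}$$
Here the first term is bounded by (6) and comparability, and the second by (7) and (8).

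**Step III: One coordinate for each variable.** Let $\mu$ be $\tilde P_0$ conditioned on $z\in\mathcal E$, an event of probability at least $3/4$. Under $\mu$, the $z_j$ are independent. By (6) and comparability, $\mathbb E_\mu D^2\le C\Delta$.

Fix $i$. Let $\alpha_j$ and $\beta_j$ be entries $i$ and $d+i$ of $G_j$, and put $\alpha=\sum_j\alpha_j$ and $\beta=\sum_j\beta_j$. These functions are bounded on $\mathcal E$. When $D<1$, both $|\alpha-s_i|$ and $|\beta-s_i^2|$ are at most $D$. Thus $|\alpha^2-\beta|\le CD$ on $\mathcal E$.

Write $\bar\alpha_j=\alpha_j-\mathbb E_\mu\alpha_j$ and $V_j=\mathbb E_\mu\bar\alpha_j^2$. The function $\alpha^2-\beta$ equals $2\sum_{j<l}\bar\alpha_j\bar\alpha_l$ plus a sum of functions of single coordinates. By independence, the products $\bar\alpha_j\bar\alpha_l$ are orthogonal to that sum and to one another. Therefore
$$4\sum_{j<l}V_jV_l\le\mathbb E_\mu(\alpha^2-\beta)^2\le C\Delta. \tag{10}$$

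Next we bound $\sum_jV_j$ from below. Under $P_0$, the density of $s_i$ is at most $B$. Put $x=1/(32B)$. By (5) and Pinsker's inequality,
$$\mu(|s_i-\mathbb E_\mu\alpha|\le2x)\le\tfrac16+C\sqrt\Delta .$$
Also $\mu(|\alpha-s_i|>x)\le C\Delta$. For small $\Delta$, we get $\mu(|\alpha-\mathbb E_\mu\alpha|>x)\ge1/2$, so $\sum_jV_j\ge x^2/2$.

Let $\pi(i)$ maximize $V_j$. Then (10) gives $\sum_{l\ne\pi(i)}V_l\le C\Delta$. With $\psi_i=\alpha_{\pi(i)}+\sum_{l\ne\pi(i)}\mathbb E_\mu\alpha_l$, it follows that
$$\mathbb E_\mu\min\{1,|s_i-\psi_i(z_{\pi(i)})|^2\}\le C\Delta .$$
By (7) and (9), the same bound holds for the integral over $\{s\in W\}$ under $P_0$. Clipping $\psi_i$ to $[-R,R]$ removes the truncation at a constant cost. On $W$, the densities $p(s)$ and $p(s\mid c_0)$ are bounded above and below. This proves (4).

**Step IV: The layout is block-constant.** Suppose that the fibres $F_1,\dots,F_m$ of $\pi$ are not mutually independent. Then there are Lipschitz functions $\varphi_l$ with values in $[0,1]$ such that
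$$\Big|\mathbb E\prod_l\varphi_l(s_{F_l})-\prod_l\mathbb E\varphi_l(s_{F_l})\Big|\ge\kappa_0 .$$
There are finitely many partitions, so $\kappa_0>0$ and the test functions can be fixed before $R$ and $r$. Take $R$ large enough that $\Pr(s\notin W)\le\kappa_0/(4d)$.

Replace each $s_i$ by $\psi_i(z_{\pi(i)})$. By (4), the left side changes by at most $\kappa_0/2+C\sqrt\Delta$. Then replace the law $Q$ of $z$ by $U$. Since $\lambda>1$, (2) and Pinsker's inequality give
$$\mathrm{TV}(Q,U)\le C\sqrt\Delta, \tag{11}$$
so the further change is at most $C\sqrt\Delta$. The left side is now zero, because different fibres use different coordinates. This is a contradiction for small $\Delta$. The fibres are thus mutually independent, and each is a union of blocks. ∎

*Proof of Corollary 3.4.* The infimum of $\Delta$ is zero by Theorem 2.2.

(1) If $b=d$, the marginal distribution functions give $\Delta=0$ by (3). Suppose that $b<d$ and $\Delta(r)=0$. The layout in (4) misses some coordinate $k$. Almost surely on $\{s\in W\}$, the state $s$, and hence $z_k$, is a Borel function of the other coordinates of $z$. This is impossible because $z$ has a density.

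(2) The Spearman correlation of $s_i$ and $z_k$ is $12\,\mathrm{Cov}(F_{s_i}(s_i),F_{z_k}(z_k))$, where $F_{s_i}$ and $F_{z_k}$ are the distribution functions. The function $F_{s_i}$ is Lipschitz. If $k$ is outside the image of $\pi$, the two replacements of Step IV turn this covariance into zero. The correlation is therefore at most $24\Pr(s\notin W)+C\sqrt\Delta$ in absolute value. Any matching uses at most $b$ coordinates from the image of $\pi$. Let $\Delta\to0$ and then $R\to\infty$.

(3) For a component-wise invertible encoder, $\mathrm{KL}(Q\|U)\ge\mathrm{TC}(z)=\mathrm{TC}(s)$. Apply (2). ∎

## E Proof of Theorem 4.1(a)

**Proof sketch.** We move $s_1$ by at most $\sqrt\varepsilon$, so that its fine position records the remaining variables to accuracy $\sqrt\varepsilon$. The other coordinates are periodic waves. Step I collects estimates on the model, and Step II defines the encoder. Steps III–V bound its sensitivity and the two terms of (3). Constants do not depend on $\varepsilon$.

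*Proof.* **Step I: Estimates on the model.** Since $|f|\le B(1+|s^-|)$, we have $\mathbb Ee^{\kappa|f|^2}<\infty$. Each $s$-derivative of $p(s\mid c)$ is $O(e^{-\kappa|s-f|^2})$, and $|s-f|^2\ge|s|^2/2-|f|^2$. So the marginal density $p$ is smooth, and it and each of its derivatives are $O(e^{-\kappa|s|^2})$. Restricting to contexts with bounded $f$ gives $p(s)\ge\kappa e^{-C|s|^2}$. In particular, $\Phi$ is a smooth diffeomorphism, and $I(s;c)=H(s)-H(s\mid c)$ is finite.

Let $\nu_s$ be the posterior law of $c$ given $s$. By Jensen's inequality and Bayes' rule,
$$\exp\big(\kappa\,\mathbb E[|f|^2\mid s]\big)\le C\,\mathbb Ee^{\kappa|f|^2}/p(s).$$
Thus $\mathbb E[|f|^2\mid s]\le C(1+|s|^2)$. Since $\partial_i\log p=\mathbb E[(f_i-s_i)/\sigma_i^2\mid s]$,
$$|\nabla\log p(s)|\le C(1+|s|). \tag{12}$$
The function $\bar\theta(s)=\mathbb E[\theta(c)\mid s]$ has Jacobian $\mathrm{Cov}(\theta\mid s)J_\tau(s)$, of norm at most $C(1+|s|)^3$. The sum $\mathrm{KL}(\nu_s\|\nu_x)+\mathrm{KL}(\nu_x\|\nu_s)$ equals $(\tau(s)-\tau(x))\cdot(\bar\theta(s)-\bar\theta(x))$. Hence
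$$\mathrm{KL}(\nu_s\|\nu_x)\le C(1+|s|+|x|)^4|s-x|^2. \tag{13}$$

**Step II: The encoder.** Put $\delta=\sqrt\varepsilon$, $n=d-1$ and $s=(s_1,y)$. Fix a smooth $\chi\ge0$, supported in $[-1,1]^n$, whose integer translates sum to $1$. For $m\in\mathbb Z^n$, let $\chi_m(y)=\chi(y/\delta-m)$.

Let $\mu_m$ be probabilities proportional to $e^{-\delta|m|}$, so that $\mu_m\asymp\delta^ne^{-\delta|m|}$. Partition $[0,1)$ into intervals $I_m$ of length $\mu_m$. Rescale a fixed smooth bump to have integral $1$ and support inside $I_m$, and let $\beta_m$ be its extension of period $1$. Define
$$\rho(v,y)=\varepsilon+(1-\varepsilon)\sum_m\chi_m(y)\beta_m(v/\delta),\qquad T(v,y)=\int_0^v\rho(x,y)\,dx .$$
The sum is locally finite, $\rho\ge\varepsilon$, and $T(l\delta,y)=l\delta$ for integers $l$. The equation $T(v,y)=s_1$ therefore defines a smooth function $v=v(s)$ with $|v-s_1|\le\delta$. The pair $(v,y)$ has density $\bar p\rho$, where
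$$\bar p(v,y)=p(T(v,y),y)\le Ce^{-\kappa(v^2+|y|^2)},\qquad \kappa\le\int\bar p\le C. \tag{14}$$

At each point, at most one $\beta_m$ is nonzero, and $\beta_m\le C/\mu_m$. So the density of $v$ is positive and at most
$$C\varepsilon+C\sup_m\delta^ne^{-\kappa\delta^2|m|^2}/\mu_m\le C .$$
This density is also smooth. Indeed, for fixed $\delta$, each $v$-derivative of $\rho$ grows at most exponentially in $|y|$, while the derivatives of $p$ have Gaussian decay.

Let $F_v$ be the distribution function of $v$. With $\pi$ denoting the usual constant in this appendix, set
$$z_1=F_v(v),\qquad z_j=\omega(s_j/\delta)\ \ (j\ge2),\qquad \omega(w)=\tfrac1\pi\arccos(\xi\cos2\pi w),$$
where $0<\xi<1$. The function $\omega$ is smooth, takes values in $(0,1)$, and satisfies
$$|\omega'(w)|=\frac{2\xi|\sin2\pi w|}{\sqrt{1-\xi^2\cos^22\pi w}}\le2 .$$
As $\xi\uparrow1$, this derivative increases to $2$ almost everywhere. By dominated convergence, we can choose $\xi$ so that
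$$\int_0^1\log\frac2{|\omega'(w)|}\,dw\le\varepsilon. \tag{15}$$

**Step III: Sensitivity.** We have
$$T(v,y)-v=(1-\varepsilon)\sum_m\chi_m(y)\int_0^v\big(\beta_m(x/\delta)-1\big)dx .$$
Each integral is at most $\delta$ in absolute value, and $\sum_m|\nabla\chi_m|\le C/\delta$. Thus $|\nabla_yT|\le C$, and implicit differentiation gives $|\nabla z_1|\le C/\rho$. For finite $q$,
$$\mathbb E\rho^{-q}=\int\bar p\,\rho^{1-q}\le C\varepsilon^{1-q}.$$
For $q=\infty$, use $\rho\ge\varepsilon$. Since $|\nabla z_j|\le2/\delta$ for $j\ge2$,
$$S_q(r)\le C\big(\varepsilon^{-(1-1/q)}+\varepsilon^{-1/2}\big)\le C\varepsilon^{-1/\gamma(q)} .$$

**Step IV: Information.** Define $\hat s=(v,\delta m)$ when $v/\delta\bmod1\in I_m$. This is a function of $z_1$. Introduce a random label $\iota\in\{*\}\cup\mathbb Z^n$ such that $(v,y,\iota)$ has density
$$\varepsilon\bar p\quad\text{at }\iota=*,\qquad (1-\varepsilon)\,\bar p\,\chi_m(y)\beta_m(v/\delta)\quad\text{at }\iota=m .$$
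If $\iota\ne*$, then $|s-\hat s|\le C\delta$. For the remaining label, (14) gives
$$\mathbb E\big[(1+|s|)^6\,\mathbf 1\{\iota=*,\ v/\delta\bmod1\in I_m\}\big]\le C\varepsilon\mu_m .$$
On this event, $|\hat s|\le|s|+1+\delta|m|$. Since $\sum_m\mu_m(1+\delta|m|)^6\le C$, we obtain
$$\mathbb E\big[(1+|s|+|\hat s|)^4|s-\hat s|^2\big]\le C\varepsilon. \tag{16}$$
This proves the decoding claim. Only the Gaussian upper bound on the density was used, so (16) also holds for $s^-$, with $v^-=v(s^-)$ and its decoded value $\hat s^-$.

By the chain rule and data processing,
$$I(s;c)-I(v;v^-,a)\le I(s;c\mid v)+I(s;s^-\mid v^-,a).$$
For any kernel $N$, we have $I(X;Y\mid Z)\le\mathbb E\,\mathrm{KL}(P_{Y\mid X,Z}\|N_Z)$. The first term is therefore at most $\mathbb E\,\mathrm{KL}(\nu_s\|\nu_{\hat s})$. The second is at most
$$\mathbb E\,\mathrm{KL}\big(p(\cdot\mid s^-,a)\,\|\,p(\cdot\mid\hat s^-,a)\big)\le C\,\mathbb E|s^--\hat s^-|^2 .$$
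Since $I(z_1;z^-,a)\ge I(v;v^-,a)$, (13) and (16) give
$$I(s;c)-I(z_1;z^-,a)\le C\varepsilon. \tag{17}$$

**Step V: Entropy.** Let $w=(w_2,\dots,w_d)=y/\delta\bmod1$, and let $U_n$ be uniform on $[0,1)^n$. We first prove
$$\mathbb E\,\mathrm{KL}(P_{w\mid v}\|U_n)\le C\varepsilon. \tag{18}$$
By convexity, it suffices to prove this with additional conditioning on $\iota$.

Given $v$ and $\iota=m$, the density of $w$ is proportional to
$$\sum_{k\in\mathbb Z^n}\chi(w+k-m)\,\bar p\big(v,\delta(w+k)\big).$$
This is a convex combination of values of $p$ within distance $C\delta$ of $\hat s$. By (12), its logarithm $\varphi(w)$ has oscillation at most $C\delta(1+|\hat s|)$. For the laws $P_t\propto e^{t\varphi}U_n$,
$$\mathrm{KL}(P_1\|U_n)=\int_0^1t\,\mathrm{Var}_{P_t}(\varphi)\,dt\le(\mathrm{osc}\,\varphi)^2/8 .$$
These labels therefore contribute at most $C\delta^2$ in total.

For $\iota=*$, let $\zeta$ be the density equal to $\mu_m/\delta^n$ on $\delta(m+[0,1)^n)$. If $y$ has density $\zeta$, then $w$ is uniform. Also $\zeta(y)\ge\kappa e^{-|y|}$. By (14), the density of $(v,y)$ given $\iota=*$ is at most $C$ times the product density $\frac12e^{-|v|}\zeta(y)$. The relative entropy between the two is thus at most $\log C$. The chain rule and data processing give
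$$\mathbb E\big[\mathrm{KL}(P_{w\mid v,*}\|U_n)\mid\iota=*\big]\le C .$$
Since $\Pr(\iota=*)\le C\varepsilon$, this proves (18).

Finally, let $u_\omega$ be the density of the image of a uniform variable under $\omega$, so that $u_\omega(\omega(w))=2/|\omega'(w)|\ge1$. As $z_1$ is uniform,
$$\mathrm{KL}(Q\|U)=\mathbb E\,\mathrm{KL}\big(P_{z_2,\dots,z_d\mid v}\,\|\,u_\omega^{\otimes n}\big)+\sum_{j\ge2}\mathbb E\log\frac2{|\omega'(w_j)|}.$$
The first term is at most $C\varepsilon$ by (18) and data processing. The Gaussian bound on $p$ shows that each $w_j$ has density at most $C$, so the second is at most $C\varepsilon$ by (15). With (3) and (17), we conclude that $\Delta(r)\le C\varepsilon$. ∎

## F Proof of Theorem 4.1(b)

**Proof sketch.** A layout that is not a permutation has both a shared coordinate and an unused one. Step I shows that the shared coordinate must accumulate a constant amount of variation on the small set where decoding fails. Step II shows that the unused coordinate must oscillate at the scale of the decoding error. Step III combines the two bounds.

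*Proof.* Suppose that $S_q(r)\le L$ and $\Delta\le\eta L^{-\gamma(q)}$, where the constant $\eta>0$ will be chosen small. Suppose also that the layout $\pi$ in (4) is not a permutation. Put $\hat s_i=\psi_i(z_{\pi(i)})$ and $\varepsilon=C\eta L^{-\gamma(q)}$, with $C$ from (4). For small $\eta$, (4) and (11) give
$$\mathbb E\big[\mathbf 1_{s\in W}|s-\hat s|^2\big]\le\varepsilon,\qquad \mathrm{TV}(Q,U)\le0.01 .$$
We will use that $p$ is bounded above and below on $W$.

**Step I: The shared coordinate.** After relabeling, $\pi(1)=\pi(2)=j$. Write $\varphi=r_j$ and $\psi=(\psi_1,\psi_2)$. Let $X,Y$ be independent copies of $s$ conditioned on $W$, and let $X',Y'$ be their projections onto the first two coordinates. For every $t\in[1/3,2/3]$,
$$\Pr\big(\varphi(X)<t<\varphi(Y)\big)\ge(1/3-0.02)^2\ge0.09 .$$

The segment $[X',Y']$ meets any given closed disc of small radius $\varrho$ with probability at most $C\sqrt\varrho$. Indeed, $X'$ is within $\sqrt\varrho$ of the centre with probability $O(\varrho)$. Otherwise, $Y'$ must lie in a cone with apex $X'$ and angle $O(\sqrt\varrho)$, and $Y'$ has bounded density and bounded support. Fix a constant $\varrho$ for which the probability is at most $0.04$. Define
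$$Z=\{s\in W:\ |(s_1,s_2)-\psi(\varphi(s))|>\varrho\},\qquad\text{so that }\Pr(s\in Z)\le\varepsilon/\varrho^2 .$$

Let $\mathcal T$ be the random set of $t\in[1/3,2/3]$ such that $\varphi(X)<t<\varphi(Y)$ and $[X',Y']$ misses the disc of radius $\varrho$ around $\psi(t)$. Each such level $t$ belongs to $\mathcal T$ with probability at least $0.05$. The expected Lebesgue measure of $\mathcal T$ is therefore at least $1/60$.

If $t\in\mathcal T$, continuity gives a point of $[X,Y]$ at which $\varphi=t$, and this point lies in $Z$. Thus $\mathcal T\subseteq\varphi([X,Y]\cap Z)$. For a Lipschitz function of one variable, the measure of the image of a set is at most the integral of the absolute derivative over that set. By Rademacher's and Fubini's theorems, $\varphi$ is almost surely differentiable at almost every point of $[X,Y]$. Hence
$$\frac1{60}\le\mathrm{diam}(W)\int_0^1\mathbb E\Big[\big(\mathbf 1_Z|\nabla\varphi|\big)\big((1-u)X+uY\big)\Big]du .$$
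One of $u$ and $1-u$ is at least $1/2$, so $(1-u)X+uY$ has density at most $C$. Hölder's inequality now gives
$$\frac1{60}\le C\,\mathbb E\big[\mathbf 1_{s\in Z}|\nabla\varphi(s)|\big]\le C\,S_q(r)\,\varepsilon^{1-1/q}. \tag{19}$$

**Step II: The unused coordinate.** Let $k$ lie outside the image of $\pi$. Partition $W$ into equal cubes of side $h\in[A\sqrt\varepsilon,2A\sqrt\varepsilon]$, where $A$ is a large constant. This is possible for small $\eta$. Each of the following events has probability at most $0.01$:

- $s\notin W$;
- $s\in W$ and $|s-\hat s|>10\sqrt\varepsilon$, by Markov's inequality;
- $s\in W$ lies within $10\sqrt\varepsilon$ of the boundary of its cube, since this has probability at most $C/A$.

So $s$ and $\hat s$ lie in the same cube with probability at least $0.97$.

Let $\bar r$ equal the Lebesgue average of $r_k$ on each cube, and zero outside $W$. The $L^1$ Poincaré inequality on a cube of side $h$ states that $\int|r_k-\bar r|\le Ch\int|\nabla r_k|$. Summing over the cubes gives
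$$\mathbb E\big[\mathbf 1_{s\in W}|z_k-\bar r(s)|\big]\le ChS_1(r).$$
Consequently,
$$\Pr\big(|z_k-\bar r(\hat s)|\le0.1\big)\ge0.97-ChS_1(r).$$
But $\hat s$ is a function of the coordinates of $z$ other than $z_k$. The displayed event thus has probability at most $0.2$ under $U$, and at most $0.21$ under $Q$. Therefore
$$S_q(r)\ge S_1(r)\ge\kappa\,\varepsilon^{-1/2}. \tag{20}$$

**Step III: Combining the bounds.** Since $1/\gamma(q)=\max\{1/2,\,1-1/q\}$, (19) and (20) give
$$L\ge\kappa\,\varepsilon^{-1/\gamma(q)}=\kappa\,(C\eta)^{-1/\gamma(q)}L .$$
As $1/\gamma(q)\ge1/2$, a single sufficiently small $\eta$ makes this false for every $q$. Hence $\pi$ is a permutation. ∎
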